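\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Chance unanimity and simultaneous inference for S-Gini indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A ranking of two income distributions is regarded as robust when all S-Gini indices agree on it. We determine how often sampling error alone produces such agreement. Consider two independent samples of size $n$ from one continuous population with finite variance, whose density is continuous near zero income and positive at zero. We prove that the estimated relative S-Gini indices of all orders $2,\ldots,n$ rank the samples in the same way with probability $n^{-3/16+o(1)}$. Given this event, the sample Lorenz curves cross with probability tending to one. An upper tail with Pareto exponent $\alpha\in(1,2)$ changes $3/16$ to $\frac38(1-1/\alpha)$. For other regularly varying lower tails starting at zero, the exponent is expressed through an explicit stationary Gaussian process. Under further moment and smoothness conditions, we also obtain a Gumbel limit for the largest jackknife empirical likelihood ratio over the orders up to $n^a$, $a<1$. This gives asymptotic simultaneous confidence sets for these indices.
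\end{abstract}
\maketitle

\section{Introduction}
A comparison of inequality in two populations may depend on the index used. The S-Gini family of Donaldson and Weymark (1980) and Yitzhaki (1983) allows one to examine this dependence. Its order $\nu$ measures aversion to inequality, the value $\nu=2$ gives the Gini index, and large orders concentrate on the poorest incomes. The indices of integer order determine the distribution up to scale (Kleiber and Kotz, 2002), and they all respect Lorenz dominance. It is therefore natural to compute them over a range of orders and to trust a ranking on which they are unanimous.

The sampling theory of these indices concerns a fixed order. Zitikis and Gastwirth (2002) found the asymptotic distribution of the plug-in estimator, and Barrett and Donald (2009) developed inference through influence functions. Sreelakshmi, Kattumannil and Sen (2017) used a U-statistic of degree $\nu$ and applied the jackknife empirical likelihood (JEL) of Jing et al. (2009). Han et al. (2025) treated a related family of higher order indices. Fontanari et al. (2018) studied the Gini estimator under infinite variance. These results do not tell us how much evidence is contained in the agreement of the whole family, or how to make confidence statements about a growing number of its members.

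For stronger orderings the first question has a long history. Given two samples of size $n$ from one continuous population, the first stochastically dominates the second with probability $1/(n+1)$. This is the basis of Galton's rank order test (Hodges, 1955). Cunden et al. (2021) proved that two uniform random points of a simplex are comparable in majorization with probability tending to zero, which is a statement about Lorenz curves of exponential samples. We know of no such result for S-Gini indices.

In this work we find the exponent at which the probability of chance unanimity decays, for independent samples of equal size from a population with regular tails. When the variance is finite and the density has a positive finite limit at zero income, the probability is
\[
n^{-3/16+o(1)}.
\]
The decay is very slow, since halving $n^{-3/16}$ takes about forty times as many observations. Under our regularity conditions it is no faster if the support starts at zero and the density vanishes there, and it is strictly slower if the upper tail has Pareto exponent below two. For a Pareto population, whose minimum income is positive, the probability does not tend to zero at all.

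The number $3/16$ comes from random polynomials. For exponential samples, the difference of the two estimators of $E\min(X_1,\ldots,X_\nu)$ is a sum of independent centred variables with weights close to a multiple of $(1-\nu/n)^j$, $j=0,\ldots,n-1$. Unanimity thus resembles the absence of real roots. Dembo et al. (2002) reduced the latter problem to the probability that a stationary Gaussian process keeps its sign. Poplavskyi and Schehr (2018) derived the exponent of that probability, and FitzGerald et al. (2022) proved its value. We use this value as a known result. From Dembo et al. (2002) we also take the plan of using strong approximation in a middle range and treating the ends separately. Here the statistics are not linear, the weights are only regularly varying, and all indices share a denominator that may have infinite variance.

Section 2 approximates the estimators by a Gaussian process in $\log\nu$. Section 3 contains the results on unanimity. In Section 4 the same process gives a simultaneous version of the chi-square limit of Sreelakshmi et al. (2017). Standard income models are discussed in Section 5, and Section 6 concludes.

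\section{Gaussian approximation for S-Gini indices}
Let $X\ge0$ have a continuous distribution function $F$, finite mean $\mu$ and left-continuous quantile function $Q$. Put $x_0=Q(0+)$. The relative S-Gini index of integer order $\nu\ge2$ is
\[
R_\nu=1-\frac{W_\nu}{\mu},\qquad W_\nu=E\min(X_1,\ldots,X_\nu)=x_0+\int_0^1(1-u)^\nu\,dQ(u).
\]
For a sample $X_1,\ldots,X_n$ from $F$, let $\widehat W_\nu$ be the average of the minima of all subsamples of size $\nu$. The estimator of Sreelakshmi et al. (2017) is
\[
\widehat R_\nu=1-\widehat W_\nu/\bar X,\qquad 2\le\nu\le n.
\]
A prime on a sample quantity refers to a second, independent sample of size $n$ from $F$. We use the following conditions on the two tails.
\begin{itemize}
\item[(A1)] For some $u_*\in(0,1/4]$, $Q$ has a positive continuous derivative on $(0,u_*]$, and $A(u)=u\,dQ/du$ is regularly varying at zero with index $\beta\ge0$.
\item[(A2)] For some $\alpha\in(1,2]$ we have $EX^p<\infty$ for all $0<p<\alpha$. If $\alpha<2$, then $1-F(x)=x^{-\alpha+o(1)}$ as $x\to\infty$. We put $\kappa=2/\alpha-1$.
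\end{itemize}
A density that is continuous near $x_0$ and has a positive finite limit there gives $\beta=1$. Finite variance gives $\alpha=2$ and $\kappa=0$. Condition (A1) is assumed throughout. The letters $c,C$ denote positive constants, and order terms are uniform over the stated ranges.

First we describe the limiting process. For real $\nu\ge1$ let
\[
\sigma_\nu=\int_0^{3/4}(1-u)^{\nu-1}\sqrt u\,dQ(u),
\]
where integrals up to $3/4$ include that point. Potter's bounds (Bingham et al., 1987) and dominated convergence give, as $u\to0$ and $\nu\to\infty$,
\begin{equation}\label{rv}
Q(u)-x_0=u^{\beta+o(1)},\qquad
\sigma_\nu\sim\Gamma(\beta+\tfrac12)\nu^{-1/2}A(1/\nu)=\nu^{-1/2-\beta+o(1)}.
\end{equation}
Let $B$ be a Brownian motion. Then $\xi(s)=e^{s/2}B(e^{-s})$ is the stationary Ornstein--Uhlenbeck process with covariance $e^{-|s|/2}$. For $t=\log\nu$ define
\begin{equation}\label{Z}
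Z(t)=\frac1{\sigma_\nu}\int_0^{u_*}(1-u)^{\nu-1}B(u)\,dQ(u)=\int k_t(x)\xi(t-x)\,dx,
\end{equation}
where $k_t(x)=\sigma_\nu^{-1}(1-u)^{\nu-1}\sqrt u\,A(u)I(u\le u_*)$ with $u=e^x/\nu$. As $t\to\infty$, $k_t$ converges locally uniformly to
\begin{equation}\label{k}
k(x)=\exp\{(\beta+\tfrac12)x-e^x\}/\Gamma(\beta+\tfrac12).
\end{equation}
For $\nu\ge2$, Potter's bounds give $k_t(x)\le C\exp\{(\beta+\frac12)x+|x|/8-e^x/2\}$. Hence
\begin{equation}\label{eps}
\varepsilon_t=\sup_x e^{|x|/4}|k_t(x)-k(x)|\longrightarrow0.
\end{equation}

We use Slepian's (1962) inequality in two forms. Raising the correlations of a centred Gaussian family, with the variances fixed, raises the probability that all its members exceed given levels. Consequently, if all covariances are non-negative, the probability of an intersection of such events is at least the product of their probabilities.

For any kernel $0\le k(x)\le Ce^{-|x|/4}$ with positive integral, the convolution $k*\xi$ is a continuous stationary Gaussian process with non-negative covariance. So $p(T)=P(k*\xi>0\text{ on }[0,T])$ is positive and supermultiplicative. The persistence exponent
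\begin{equation}\label{theta}
\theta_k=-\lim_{T\to\infty}T^{-1}\log p(T)
\end{equation}
therefore exists and is finite, and $p(T)\le e^{-\theta_kT}$. For the kernel \eqref{k} we write $Z_\beta=k*\xi$ and $\theta(\beta)=\theta_k$, and we denote the correlation function of $Z_\beta$ by $r_\beta$.

\begin{lemma}\label{Ltheta}
For every $t$, $r_\beta(t)$ is non-increasing in $\beta$. The function $\theta$ is non-decreasing, $0<\theta(\beta)\le1/2$, and $\theta(1)=3/16$.
\end{lemma}
\begin{proof}
The covariance of $Z_\beta$ at lag $t\ge0$ is proportional to
\[
\int_0^\infty\!\!\int_0^\infty\min(e^{t/2}y,e^{-t/2}z)(yz)^{\beta-1}e^{-y-z}\,dy\,dz.
\]
In particular $r_1(t)=1/\cosh(t/2)$. This is the correlation of the power series $\sum_ja_jx^j$ with independent standard normal coefficients, in the variable $t$ given by $x=\tanh(t/2)$. That series has no zero in $[0,1-\epsilon]$ with probability $\epsilon^{3/16+o(1)}$ as $\epsilon\to0$ (FitzGerald et al., 2022). Hence $\theta(1)=3/16$.

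Substitute $x=y/(y+z)$ in the double integral and fold at $x=1/2$. We obtain
\[
r_\beta(t)=\tfrac12E\Big[\min\Big(e^{t/2},\,e^{-t/2}\frac{1-x}{x}\Big)+e^{-t/2}\Big],
\]
where $x$ has density proportional to $x^\beta(1-x)^{\beta-1}$ on $(0,1/2)$. The integrand is non-increasing in $x$, and the law of $x$ increases with $\beta$ in likelihood ratio order. So $r_\beta(t)$ is non-increasing in $\beta$, and it is at least $e^{-t/2}$. Since $P(\xi>0\text{ on }[0,T])=\pi^{-1}\arcsin e^{-T/2}$, Slepian's inequality shows that $\theta$ is non-decreasing and at most $1/2$.

Finally, $r_\beta$ decays exponentially. On a sufficiently sparse regular grid, the correlation matrix of any $j$ values of $Z_\beta$ has its eigenvalues in $[2/3,4/3]$. Comparing densities, these values are all positive with probability at most $(\sqrt2/2)^j$. Hence $\theta(\beta)>0$.
\end{proof}

The next lemma shows that the exponent survives the perturbation \eqref{eps}. Dembo and Mukherjee (2015) proved continuity results of this kind. The combination of a Cameron--Martin shift with H\"older's inequality in the proof follows Aurzada and Dereich (2013).

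\begin{lemma}\label{Lpers}
Let $k$ be any kernel as in \eqref{theta}, let $k_t\ge0$ satisfy \eqref{eps}, and suppose that $Z(t)=\int k_t(x)\xi(t-x)dx$ has continuous paths. If $t_n,T_n\to\infty$ and $\eta_n\to0$, where $\eta_n$ may have either sign, then
\[
\log P\big(Z\ge\eta_n\text{ on }[t_n,t_n+T_n]\big)=-(\theta_k+o(1))T_n.
\]
\end{lemma}
\begin{proof}
Put $Y(t)=\int e^{-|x|/4}|\xi(t-x)|dx$. Then $|Z(t)-k*\xi(t)|\le\varepsilon_tY(t)$ and $Y(t)\le e^{|t-s|/4}Y(s)$.

Cover the interval by $\lceil T_n/L\rceil$ consecutive intervals of fixed length $L$. On each of them $Z\ge\eta_n$ with probability at least $p(L)-o(1)$, uniformly. Slepian's inequality, followed by $L\to\infty$, gives the lower bound.

For the upper bound we may take $T=T_n$ to be an integer and move $t_n$ to the origin. Let $\epsilon_n\to0$ bound $\varepsilon_t$ on the interval. By the Cauchy--Schwarz inequality,
\[
\sum_{j=0}^{T-1}Y(j)^2\le8\int g\,\xi^2,\qquad g(s)=\sum_{j=0}^{T-1}e^{-|j-s|/4}.
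\]
The Gaussian quadratic form $\int g\xi^2$ has trace $8T$ and eigenvalues at most $4\sup g\le C$. By the exponential Markov inequality there is $C_1$ such that $\sum Y(j)^2\le C_1T$, except with probability $e^{-(\theta_k+1)T}$.

Fix $\eta>0$ and put $l_j=\lfloor2\epsilon_nY(j)/\eta\rfloor$. For large $n$, the event in the lemma implies
\begin{equation}\label{steps}
k*\xi>-\eta(l_j+2)\quad\text{on }[j,j+1],\qquad0\le j<T.
\end{equation}
Outside the exceptional event, $\sum l_j\le\sum l_j^2\le4C_1\epsilon_n^2T/\eta^2=o(T)$. There are only $e^{o(T)}$ such sequences of non-negative integers.

Fix one sequence. Choose a smooth $\chi\ge0$ of compact support with $k*\chi\ge1$ on $[0,1]$, and put $f=\eta\sum_j(l_j+2)\chi(\cdot-j)$. Then \eqref{steps} implies $k*(\xi+f)>0$ on $[0,T]$. The squared Cameron--Martin norm of $f$ is $\|f\|^2=\int\{(df/ds)^2+f^2/4\}\le C\eta^2T$. By H\"older's inequality, \eqref{steps} has probability at most
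\[
p(T)^{1/(1+\eta)}\exp\{\|f\|^2/(2\eta)\}\le\exp\{-\theta_kT/(1+\eta)+C\eta T\}.
\]
Sum over the sequences and let $\eta\to0$.
\end{proof}

Next we connect $Z$ with the estimators. Write $X_i=Q(U_i)$ with independent uniform $U_i$, and let $N(u)=\#\{i:U_i\le u\}$. Then
\[
\widehat W_\nu=x_0+\int_0^1\phi_\nu(N(u))\,dQ(u),\qquad\phi_\nu(j)=\binom{n-j}{\nu}\Big/\binom n\nu.
\]
We have $\phi_\nu(j)=(1-j/n)\psi_\nu(j)$ and, for $j<n$, $\phi_\nu(j)-\phi_\nu(j+1)=\nu\psi_\nu(j)/n$, where
\[
\psi_\nu(j)=\prod_{l=1}^{\nu-1}\Big(1-\frac j{n-l}\Big)_+\le\Big(1-\frac jn\Big)^{\nu-1}.
\]
Put $\Delta=(N'-N)/\sqrt{2n}$. Let $w_\nu(u)$ be the average of $\psi_\nu(j)$ over $\min(N(u),N'(u))\le j<\max(N(u),N'(u))$, or $\psi_\nu(N(u))$ if the counts are equal. Then
\[
d_\nu:=\frac{\sqrt{n/2}}{\nu}\,(\widehat W_\nu-\widehat W'_\nu)=\int_0^1\Delta\,w_\nu\,dQ.
\]
Since $\widehat W_1=\bar X$,
\begin{equation}\label{rank}
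\widehat R_\nu<\widehat R'_\nu\quad\Longleftrightarrow\quad\nu d_\nu>\frac{\widehat W'_\nu}{\bar X'}\,d_1.
\end{equation}
We separate the top quarter of the population from the rest by setting
\[
e_\nu=\int_{(3/4,1)}\Delta\,w_\nu\,dQ,\qquad
L_\nu=\frac1{\sigma_\nu}\int_0^{3/4}(1-u)^{\nu-1}\Delta(u)\,dQ(u).
\]
Here $L_\nu$ is defined for real $\nu\ge1$. It is measurable with respect to $\mathcal B=\sigma\{N(u),N'(u):u\le3/4\}$.

Let $\ell=(\log n)^2$, and call an event negligible if its probability is $O(n^{-C})$ for every $C$. By Koml\'os et al. (1975), there is a Brownian bridge $B_1$, on a suitable space, such that $\sup_u|N(u)-nu-\sqrt nB_1(u)|$ exceeds $C\log n+x$ with probability at most $Ce^{-cx}$. Take an independent bridge $B_1'$ for the second sample. Let $\Omega_n$ be the event on which the following hold:
\begin{itemize}
\item for both samples and all $u$,
\[
|N(u)-nu|\le\ell(1+\sqrt{nu}),\qquad|N(u)-nu-\sqrt nB_1(u)|\le\ell;
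\]
\item $\bar X+\bar X'\le e^\ell$, and the two smallest of the $2n$ uniform variables differ by at least $e^{-\ell}$.
\end{itemize}
The complement of $\Omega_n$ is negligible. For the first bound, apply Bernstein's inequality on the grid $i/n$. For the means, apply Markov's inequality. On $\Omega_n$, for large $n$, both means exceed $Q(1/2)/3$, $|\Delta|\le2\ell$, and
\begin{equation}\label{small}
\int_0^v|\Delta|\,dQ\le v^{1/2+\beta}n^{o(1)},\qquad1/n\le v\le3/4.
\end{equation}
Also $|\Delta-B^0|\le2\ell/\sqrt n$, where $B^0=(B_1'-B_1)/\sqrt2$ is a Brownian bridge. Let $Z^0$ be the process \eqref{Z} formed from $B^0$. On $[0,3/4]$, the law of $B^0$ has density
\begin{equation}\label{dens}
2\exp\{-2B(3/4)^2\}
\end{equation}
with respect to that of $B$.

\begin{lemma}\label{Llin}
Fix $\delta\in(0,1/2)$ and put $u_\nu=4\ell^2/\nu$. On $\Omega_n$, for large $n$, the following hold.
\begin{itemize}
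\item[(a)] For $2\le\nu\le n$ we have $w_\nu(u)\le e^{-\nu u/8}$ when $u\ge4\ell^2/n$, and $\int_{u\ge u_\nu}|\Delta|w_\nu\,dQ\le e^{-\ell^2/3}$.
\item[(b)] For integers $1\le\nu\le n^{1-\delta}$, $d_\nu=\sigma_\nu\{L_\nu+O(n^{-\delta/3})\}+e_\nu$.
\item[(c)] For real $\nu\in[n^\delta,n^{1-\delta}]$, both $d_{\lfloor\nu\rfloor}/\sigma_\nu$ and $Z^0(\log\nu)$ equal $L_\nu+O(n^{-\delta/3})$, and $|L_\nu|\le n^{o(1)}$.
\item[(d)] If $x_0=0$, then $\widehat W'_\nu=\nu^{-\beta}n^{o(1)}$ for integers $\nu\in[n^\delta,n^{1-\delta}]$.
\end{itemize}
\end{lemma}
\begin{proof}
Both counts are at least $nu/2-\ell^2$, which is at least $nu/4$ for $u\ge4\ell^2/n$. Since $\nu-1\ge\nu/2$ and $\int|\Delta|dQ\le\sqrt n\,e^\ell$, (a) follows. So the range $u\ge u_\nu$ can be ignored in (b) and (c).

Let $\nu\le n^{1-\delta}$ and $u\le\min(u_\nu,3/4)$, and let $j$ lie between the two counts. Then $j/(n-l)=u+O(\ell^2/\sqrt{n\nu})$ for $l<\nu$. Taking logarithms,
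\begin{equation}\label{psi}
\psi_\nu(j)=(1-u)^{\nu-1}\{1+O(\ell^2\sqrt{\nu/n})\}.
\end{equation}
By \eqref{rv} and \eqref{small}, the integral of $|\Delta|$ over this range is at most $\sigma_\nu n^{o(1)}$. This proves (b) and the bound on $|L_\nu|$. Replacing $\lfloor\nu\rfloor$ by $\nu$ changes $(1-u)^{\nu-1}$ by a factor $1+O(u_\nu)$ in this range. Replacing $\Delta$ by $B^0$ changes $L_\nu$ by at most $\sqrt{\nu/n}\,n^{o(1)}$. Hence (c) holds. For (d), note that $N'(1/\nu)\le2n/\nu$, so that
\[
cQ(1/\nu)\le\phi_\nu(N'(1/\nu))Q(1/\nu)\le\widehat W'_\nu\le Q(u_\nu)+e^{-\ell^2/2}\bar X'.\qedhere
\]
\end{proof}

\section{Probability of a unanimous ranking}
For $0<a\le1$, consider the event
\[
\mathcal U_n(a)=\{\widehat R_\nu<\widehat R'_\nu\text{ for all integers }2\le\nu\le n^a\}.
\]
The choice $a=1$ includes every order for which the estimator exists. By symmetry, unanimity in one direction or the other has probability $2P(\mathcal U_n(a))$. We first control the top incomes.

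\begin{lemma}\label{Ltop}
(a) Assume (A2) and fix $s\ge0$. On $\{|\Delta(3/4)|\le2\ell\}$,
\[
P\big(|e_1|>n^{(\kappa+s)/2}\mid\mathcal B\big)\le n^{-s/2+o(1)}.
\]
(b) There is $C_0$, depending only on $F$, with the following property. Suppose that $|\Delta(3/4)|\le2$ and that $N(3/4),N'(3/4)\in[2n/3,4n/5]$. Then for large $n$, with probability at least $1/8$ given $\mathcal B$,
\begin{equation}\label{top}
e_1\le C_0,\qquad\bar X'\le C_0,\qquad|e_\nu|\le C_03^{-\nu}\quad(2\le\nu\le n).
\end{equation}
If (A2) holds with $\alpha<2$, and $0<\delta<\kappa/2$, the inequality $e_1\le-n^{\kappa/2-\delta}$ can be added to \eqref{top}.
\end{lemma}
\begin{proof}
Given $\mathcal B$, the uniform variables above $3/4$ are independent and uniform on $(3/4,1)$. Let $\zeta_i$ and $\zeta'_i$ be the excesses of the corresponding incomes over $Q(3/4+)$. Then $\sqrt{2n}\,e_1=\sum\zeta_i-\sum\zeta'_i=S+S^*$. Here $S$ is a sum of independent symmetric differences $\zeta_i-\zeta_i'$, and $S^*$ consists of the $\sqrt{2n}\,|\Delta(3/4)|$ unpaired terms.

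For $1\le p<\alpha$, symmetry gives $E(|S|^p\mid\mathcal B)\le nE|\zeta_1-\zeta_1'|^p$ (von Bahr and Esseen, 1965). With Minkowski's inequality for $S^*$, we get $E(|e_1|^p\mid\mathcal B)\le C(n^{1-p/2}+\ell^p)$. The probability in (a) is thus at most $Cn^{1-p/\alpha-ps/2}$. Let $p\uparrow\alpha$.

In (b), for $\nu\ge2$,
\[
|e_\nu|\le3^{2-\nu}\Xi,\qquad\Xi=\int_{(3/4,1)}|\Delta|\,\frac{2n-N-N'}{n}\,dQ.
\]
Given $\mathcal B$, $n-N(u)$ and $n-N'(u)$ are binomial with success probability $4(1-u)$. Each of the two factors in the integrand therefore has conditional second moment at most $C(1-u)$, and $E(\Xi\mid\mathcal B)\le C\mu$. The conditional means of $\bar X'$ and $|S^*|/\sqrt n$ are also bounded. Since $S\le0$ with probability at least $1/2$, Markov's inequality gives \eqref{top}.

If $\alpha<2$, take $x=n^{1/\alpha-\delta/2}$. There are at least $n/5$ pairs, so L\'evy's inequality gives
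\[
P(S\le-x\mid\mathcal B)\ge\tfrac14P(\max_i|\zeta_i-\zeta'_i|\ge x\mid\mathcal B)=\tfrac14-o(1).
\]
The last assertion follows in the same way.
\end{proof}

\begin{theorem}\label{main}
Suppose that $x_0=0$ and that (A1) and (A2) hold. For every $a\in(0,1]$, as $n\to\infty$,
\[
P(\mathcal U_n(a))=n^{-\theta(\beta)(a-\kappa)_++o(1)}.
\]
In particular, if $\beta=1$, then $P(\mathcal U_n(1))=n^{-\frac38(1-1/\alpha)+o(1)}$. This is $n^{-3/16+o(1)}$ when the variance is finite.
\end{theorem}
\begin{proof}
Write $\theta=\theta(\beta)$. Fix $0<\delta<a/10$, with $\delta<\kappa/6$ if $\kappa>0$.

\medskip\noindent\emph{Upper bound.} We may assume $a>\kappa$. For $b\ge\delta$ let
\[
E_b=\{L_\nu\ge-1/\log n\text{ for all real }\nu\in[n^b,n^{a-\delta}]\}\in\mathcal B.
\]
By Lemma \ref{Llin}(c), \eqref{dens} and Lemma \ref{Lpers},
\begin{equation}\label{Eb}
P(E_b)\le n^{-\theta(a-\delta-b)+o(1)},
\end{equation}
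the bound being trivial for $b\ge a-\delta$. On $\Omega_n$ we have $|d_1|\le C\ell+|e_1|$. So on $\Omega_n\cap\mathcal U_n(a)$, \eqref{rank} and Lemma \ref{Llin}(c),(d) give
\begin{equation}\label{barrier}
L_\nu\ge-n^{o(1)}\nu^{-1/2}(1+|e_1|)-O(n^{-\delta/3}),\qquad n^\delta\le\nu\le n^{a-\delta}.
\end{equation}
Put $y_j=n^{(\kappa+j\delta)/2}$. If also $|e_1|\le y_j$, then $E_{\kappa+(j+1)\delta}$ occurs.

We split according to the size of $|e_1|$. The case $|e_1|\le y_1$ contributes at most $n^{-\theta(a-\kappa-3\delta)+o(1)}$. For $2\le j\le\lceil1/\delta\rceil$, Lemma \ref{Ltop}(a) and \eqref{Eb} show that $y_{j-1}<|e_1|\le y_j$ contributes at most
\[
n^{-(j-1)\delta/2-\theta(a-\kappa-(j+2)\delta)+o(1)}\le n^{-\theta(a-\kappa-3\delta)+o(1)},
\]
because $\theta\le1/2$. Larger values contribute at most $n^{-1/2+o(1)}$. Letting $\delta\to0$ proves the upper bound.

\medskip\noindent\emph{Lower bound, step 1: a favourable direction.} For a function $h$ on $(0,3/4]$ put $h_\nu=\int_0^{3/4}(1-u)^{\nu-1}h\,dQ$. Choose a continuous, piecewise smooth $h$ such that $h(u)=\sqrt u$ on $(0,1/4]$, $h>0$ on $(0,1/2)$, $h<0$ on $(1/2,3/4)$ and $h(3/4)=0$.

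The weight $1-u$ exceeds $1/2$ where $h>0$ and is below $1/2$ where $h<0$. Since $Q$ is strictly increasing, we can therefore rescale the negative part of $h$ so that $h_1<0<h_2$. The sign pattern gives $h_\nu\ge2^{2-\nu}h_2>0$ for $\nu\ge2$. As $h_\nu/\sigma_\nu\to1$, we have $h_\nu\ge c\sigma_\nu$ for all integers $\nu\ge2$. Fix $M\ge3$, independent of $\delta$, with
\begin{equation}\label{M}
Mh_1+3\sigma_1+C_0<0,\qquad Mh_\nu>3\sigma_\nu+C_03^{-\nu}\quad(\nu\ge2).
\end{equation}

\medskip\noindent\emph{Step 2: a Gaussian event.} Put $T=\log n$, $b_1=\max(3\delta,\kappa-3\delta)$ and $b_2=\min(a,1-3\delta)$. Consider the following events for the path of $B$ on $(0,3/4]$:
\begin{align*}
G_0&=\{|\xi(s)-Me^{s/2}h(e^{-s})|\le1\text{ for }\log(4/3)\le s\le2\delta T\},\\
G_1&=\{\xi\ge1\text{ on }[2\delta T,4\delta T]\},\\
G_2&=\{Z\ge1/T\text{ on }[b_1T,b_2T]\},\\
G_3&=\{\xi\ge1\text{ on }[(1-4\delta)T,(1-\delta)T]\}.
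\end{align*}
We omit $G_2$ if $b_2\le b_1$. Below, constants multiplying $\delta$ do not depend on $\delta$.

An Ornstein--Uhlenbeck process started in the middle half of a fixed interval has probability at least $c$ of staying in the interval for one unit of time and ending in its middle half. The centre of the tube in $G_0$ equals $M$ for $s\ge\log4$, and the initial part of the tube costs a constant factor. Hence $P(G_0)\ge cn^{-C\delta}$.

Let $s_0=2\delta T$. Define $\tilde\xi(s)=\xi(s)-e^{-(s-s_0)/2}\xi(s_0)$ for $s\ge s_0$, and $\tilde\xi(s)=0$ for $s<s_0$. This process is independent of $G_0$ and has non-negative covariances. On $G_0$ we have $\xi(s_0)\ge2$, so $G_1$ and $G_3$ then follow from
\begin{align*}
\tilde G_1&=\{\tilde\xi(s)+2e^{-(s-s_0)/2}\ge1\text{ on }[2\delta T,4\delta T]\},\\
\tilde G_3&=\{\tilde\xi\ge1\text{ on }[(1-4\delta)T,(1-\delta)T]\}.
\end{align*}
Each of these has probability at least $cn^{-C\delta}$, by the argument just given.

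Let $\tilde Z(t)=\int k_t(x)\tilde\xi(t-x)dx$. Outside a negligible event, $|\xi|\le\ell$ on $[0,s_0]$. Since $k_t(x)\le Ce^{-|x|/4}$, we then have $|Z-\tilde Z|\le n^{-\delta/4+o(1)}$ on $[3\delta T,T]$. Up to a negligible event, $\tilde G_2=\{\tilde Z\ge2/T\text{ on }[b_1T,b_2T]\}$ thus implies $G_2$, and it is implied by $Z\ge3/T$ on the same interval. Lemma \ref{Lpers} bounds the probability of the last event. Slepian's inequality for $\tilde G_1,\tilde G_2,\tilde G_3$ now gives
\begin{equation}\label{low}
P(G_0\cap G_1\cap G_2\cap G_3)\ge n^{-\theta(b_2-b_1)_+-C\delta+o(1)}.
\end{equation}
The density \eqref{dens} is bounded below on $G_0$, so \eqref{low} also holds for $B^0$.

\medskip\noindent\emph{Step 3: an event for the samples.} Put $v=n^{\delta-1}$. Let $H$ be the event on which
\begin{itemize}
\item[(i)] $|\Delta(u)-Mh(u)|\le2\sqrt u$ on $[n^{-2\delta},3/4]$;
\item[(ii)] $\Delta(u)\ge\sqrt u/2$ on $[n^{-4\delta},n^{-2\delta}]$ and on $[v,n^{4\delta-1}]$;
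\item[(iii)] if $b_1<b_2$, then $\int_v^{3/4}(1-u)^{\nu-1}\Delta\,dQ\ge\sigma_\nu/(2T)$ for $n^{b_1}\le\nu\le n^{b_2}$;
\item[(iv)] $N(v)+N'(v)\le3n^\delta$ and $N(3/4),N'(3/4)\in[2n/3,4n/5]$.
\end{itemize}
On $\Omega_n$, $|\Delta-B^0|=o(\sqrt u)$ for $u\ge v$. By \eqref{small}, the interval $(0,v)$ contributes at most $n^{-\delta+o(1)}$ to $L_\nu$ when $\nu\le n^{1-3\delta}$. Together with Lemma \ref{Llin}(c), this shows that $H$ holds on $\Omega_n$ whenever $B^0$ satisfies $G_0,\ldots,G_3$. So $P(H)$ obeys the bound \eqref{low}.

The event $H$ depends only on the counts on $[v,3/4]$, and it implies $N'(v)\ge N(v)+2$. Given these counts, the sample labels of the points in $(0,v]$ are in uniformly random order. Let $H^*$ be the event that, as these points are read from left to right, the second sample is always strictly ahead. By the ballot theorem, its conditional probability on $H$ is
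\[
\frac{N'(v)-N(v)}{N'(v)+N(v)}\ge\frac{n^{-\delta}}3.
\]
Since $H\cap H^*\in\mathcal B$, Lemma \ref{Ltop}(b) applies. Therefore $H$, $H^*$, $\Omega_n$ and \eqref{top}, including its addition when $\kappa>0$, hold together with a probability obeying \eqref{low}, for a larger $C$.

\medskip\noindent\emph{Step 4: these events imply unanimity.} For $1\le\nu\le n^\delta$, \eqref{small} shows that $(0,n^{-2\delta})$ contributes $o(\sigma_\nu)$ to $d_\nu$. Its contribution to $h_\nu$ is also $o(\sigma_\nu)$. By (i) and Lemma \ref{Llin}(b),
\[
|d_\nu-e_\nu-Mh_\nu|\le3\sigma_\nu.
\]
So \eqref{top} and \eqref{M} give $d_1<\min(0,e_1)$, and $d_\nu>0$ for $2\le\nu\le n^\delta$. As $d_1<0$, the inequality \eqref{rank} holds whenever $d_\nu>0$. Four ranges remain.

For $n^\delta\le\nu\le n^{3\delta}$, use $\Delta\ge\sqrt u/2$ on $[n^{-4\delta},1/4]$. The rest of $(0,3/4]$ contributes $o(\sigma_\nu)$ to both $\sigma_\nu$ and $\sigma_\nu L_\nu$. Hence $L_\nu\ge1/2-o(1)$ and $d_\nu>0$.

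If $\kappa>0$ and $n^{3\delta}\le\nu\le n^{\kappa-3\delta}$, Lemma \ref{Llin}(c),(d) give
\[
|\nu d_\nu|\le\nu^{-\beta}n^{\kappa/2-3\delta/2+o(1)},\qquad
\frac{\widehat W'_\nu}{\bar X'}\,d_1\le-\nu^{-\beta}n^{\kappa/2-\delta+o(1)}.
\]
Thus \eqref{rank} holds in this range also.

For $n^{b_1}<\nu\le n^{b_2}$, (iii) gives $d_\nu/\sigma_\nu\ge1/(2T)-O(n^{-\delta/3})>0$.

Finally let $n^{1-3\delta}\le\nu\le n$. By $H^*$ and (ii), $\Delta\ge0$ on $(0,n^{4\delta-1}]$, which contains $(0,u_\nu]$. Between the two smallest uniform variables we have $N'=1$, $N=0$ and $w_\nu=1$. This interval has length at least $e^{-\ell}$, and $dQ/du\ge cu^\beta$ on it. Lemma \ref{Llin}(a) gives
\[
d_\nu\ge cn^{-1/2}e^{-(\beta+1)\ell}-e^{-\ell^2/3}>0.
\]

So $\mathcal U_n(a)$ occurs. As $\delta\to0$, $(b_2-b_1)_+\to(a-\kappa)_+$, and the lower bound follows. The case $\beta=1$ follows from Lemma \ref{Ltheta}.
\end{proof}

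The exponent is unchanged if the two populations differ slightly, whatever the true ranking may be.

\begin{corollary}
Theorem \ref{main} remains true if the second sample is drawn from a distribution $F_n$ with $\sup|dF_n/dF-1|=o(\sqrt{(\log n)/n})$.
\end{corollary}
\begin{proof}
Every fixed positive or negative moment of the likelihood ratio of the second sample is $n^{o(1)}$. Let $P_0$ and $P_1$ be the probabilities of $\mathcal U_n(a)$ under the two models. H\"older's inequality gives $P_1\le P_0^{1-1/r}n^{o(1)}$ and $P_0\le P_1^{1-1/r}n^{o(1)}$ for each $r>1$. Let $r\to\infty$.
\end{proof}

Next we show that, for $\beta=1$, a unanimous ranking produced by chance is rarely due to Lorenz dominance.

\begin{corollary}
Under the conditions of Theorem \ref{main} with $\beta=1$,
\[
P\big(\text{the sample Lorenz curves do not cross}\mid\mathcal U_n(1)\big)\le n^{-(1-\kappa)/16+o(1)}.
\]
\end{corollary}
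\begin{proof}
By symmetry and Theorem \ref{main}, it is enough to show that the first sample Lorenz dominates the second with probability at most $n^{-(1-\kappa)/4+o(1)}$. Put $r=\bar X'/\bar X$. Lorenz dominance implies $\sum(y-X_i)_+\le\sum(y-X_i'/r)_+$ for all $y>0$. If $r\le2$, it follows that
\[
\sum(y-X'_i)_+-\sum(y-X_i)_+\ge-|r-1|\,y\,\#\{i:X'_i\le2y\}.
\]
Take $y=Q(1/\nu)$ with $n^\delta\le\nu\le n^{1-\delta}$. The left side equals $\sqrt{2n}\int_0^{1/\nu}\Delta\,dQ$. On $\Omega_n$ we have $|r-1|\le C|d_1|/\sqrt n$, and the count is at most $4n/\nu$ because $2y\le Q(3/\nu)$. Hence \eqref{barrier} holds with $L_\nu$ replaced by
\[
\int_0^{1/\nu}\Delta\,dQ\Big/\int_0^{1/\nu}\sqrt u\,dQ.
\]
Replacing $\Delta$ by $B^0$ changes this ratio by $O(n^{-\delta/3})$. The corresponding kernels satisfy \eqref{eps} with $k(x)=\frac32e^{3x/2}I(x\le0)$, for which $k*\xi(t)$ has the sign of $\int_0^{e^{-t}}B$.

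Integrated Brownian motion stays above $-1$ on $[0,S]$ with probability of order $S^{-1/4}$ (Sinai, 1992). Slepian's inequality on $[0,1]$ and $[1,S]$ gives $\theta_k\ge1/4$. Now repeat the proof of the upper bound in Theorem \ref{main} with $a=1$ and with $1/4$ in place of $\theta$. There \eqref{barrier} is needed only when $|e_1|\le y_j$ and $\kappa+(j+1)\delta<1-\delta$. In that case $|d_1|=o(\sqrt n)$, so that $r\le2$ as required.
\end{proof}

A positive minimum income can change the answer completely. The error in the sample mean then dominates all indices of large order.

\begin{theorem}\label{floor}
Suppose that $x_0>0$ and that (A1) holds with $\beta>1/2$. Then $\liminf_{n\to\infty}P(\mathcal U_n(1))>0$.
\end{theorem}
\begin{proof}
Choose $h$ as in step 1 above, except that it now vanishes near zero. Again $h_1<0$ and $h_\nu>0$ for $\nu\ge2$. Fix $0<\epsilon<\min(1/2,\beta-1/2)$. For each $M$, the event that $|B^0-Mh|\le u^{1/2-\epsilon}$ on $(0,3/4]$ has positive probability. Indeed, it is a Cameron--Martin shift of a centred ball in a separable Banach space carrying the law of $B^0$. By Lemma \ref{Ltop}(b), the event $\Omega_n$, the bounds \eqref{top} and
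\[
|\Delta-Mh|\le u^{1/2-\epsilon}+2\ell/\sqrt n\quad\text{on }(0,3/4]
\]
hold together with probability bounded away from zero.

On this event, splitting at $4\ell^2/n$ and using Lemma \ref{Llin}(a), for $2\le\nu\le n$,
\[
\nu\int_0^{3/4}|\Delta-Mh|w_\nu\,dQ\le\nu\int_0^{3/4}\Big(u^{1/2-\epsilon}+\frac{2\ell}{\sqrt n}\Big)e^{-\nu u/8}dQ+n^{1/2+\epsilon-\beta+o(1)}.
\]
The right side is bounded, by \eqref{rv}. Since $h$ vanishes near zero, $\nu\int hw_\nu\,dQ=\nu h_\nu+o(1)$ uniformly in $\nu$. So for large $n$ we have $\nu d_\nu\ge-C$ for $2\le\nu\le n$, and $d_1\le Mh_1+C$, with $C$ independent of $M$. Since $\widehat W'_\nu/\bar X'\ge x_0/C_0$, \eqref{rank} holds for every order once $M$ is large enough.
\end{proof}

\section{JEL based simultaneous inference for S-Gini indices}
Since agreement of point estimates is weak evidence, a robustness check calls for confidence sets that hold for all the orders examined. We now work with one sample. For a candidate value $r$ of $R_\nu$, let $V_1,\ldots,V_n$ be the jackknife pseudo-values of the U-statistic $\widehat W_\nu-(1-r)\bar X$. The JEL ratio statistic of Sreelakshmi et al. (2017) can be written as
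\[
J_\nu(r)=2\sup_\lambda\sum_{i=1}^n\log(1+\lambda V_i),
\]
where the supremum is over those $\lambda$ for which every $1+\lambda V_i$ is positive. For fixed $\nu$, $J_\nu(R_\nu)$ has a $\chi^2(1)$ limit if the kernel is square integrable and non-degenerate (Jing et al., 2009). We need one more condition.
\begin{itemize}
\item[(A3)] $A$ is continuously differentiable near zero, and $d\log A/d\log u=\beta+O(|\log u|^{-\gamma})$ for some $\gamma\in(0,1]$.
\end{itemize}
Let $\Gamma(\beta,s)=\int_s^\infty y^{\beta-1}e^{-y}dy$. Integration by parts shows that $Z_\beta$ is a moving average of white noise with kernel proportional to $f(x)=e^{x/2}\Gamma(\beta,e^x)$. Hence $r_\beta(t)=1-\lambda_\beta t^2/2+o(t^2)$, where
\[
\lambda_\beta=\frac{\int(df/dx)^2}{\int f^2}=\frac{\Gamma(2\beta+1)}{2^{2\beta+1}\int_0^\infty\Gamma(\beta,s)^2ds}-\frac14.
\]
Thus $\lambda_1=1/4$, and $\lambda_\beta$ is non-decreasing in $\beta$ by Lemma \ref{Ltheta}.

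\begin{theorem}\label{jel}
Suppose that $x_0=0$, that (A1) and (A3) hold, and that $EX^p<\infty$ for some $p>2$. Let $m=\lfloor n^a\rfloor$ with $0<a<1$. Then for every real $x$, as $n\to\infty$,
\[
P\Big(\max_{2\le\nu\le m}J_\nu(R_\nu)\le2\log\frac{\sqrt{\lambda_\beta}\,\log m}{\pi}+x\Big)\longrightarrow\exp(-e^{-x/2}).
\]
\end{theorem}
\begin{proof}
Let $\bar V=\widehat W_\nu-(1-R_\nu)\bar X$ and $S^2=n^{-1}\sum(V_i-\bar V)^2$ be the mean and variance of the pseudo-values at $r=R_\nu$. Write $B_1(u)=B(u)-uB(1)$ and form $Z$ from $B$. Put $b_\nu=\nu^{-1/4}+n^{-c}$ for a small $c>0$. We first show that, uniformly in $2\le\nu\le m$,
\begin{gather}
\frac{\sqrt n\,\bar V}{\nu\sigma_\nu}=-Z(\log\nu)+O_p(b_\nu),\label{num}\\
\frac{S}{\nu\sigma_\nu}=\{\Var Z(\log\nu)\}^{1/2}+O_p(b_\nu),\qquad
\frac{\max_i|V_i-\bar V|}{\nu\sigma_\nu}=O_p(n^{1/2-c}).\label{den}
\end{gather}
We work on $\Omega_n$, where the range $u_\nu\le u\le3/4$ can be ignored as in Lemma \ref{Llin}. Since $W_\nu=\nu^{-\beta+o(1)}$,
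\begin{equation}\label{mean}
1-R_\nu=O(\nu^{-1/4})\,\nu\sigma_\nu.
\end{equation}

For $u\le\min(u_\nu,3/4)$ we have $N(u)/n-u=O(\ell^2/\sqrt{n\nu})$, and $N(u)/(n-l)=N(u)/n+O(\ell^2/n)$ for $l<\nu$. Expanding the product that defines $\phi_\nu$,
\[
\phi_\nu(N(u))=(1-u)^\nu-\nu(1-u)^{\nu-1}\{N(u)/n-u\}+O(\ell^4\nu/n).
\]
The remainder and the error of the strong approximation contribute at most $\sqrt{\nu/n}\,n^{o(1)}$ to the left side of \eqref{num}. For $u>3/4$, put $y=1-u$ and $z=1-N(u)/n$. Both are at most $1/3$, and comparing products factor by factor gives
\[
|\phi_\nu(N(u))-y^\nu|\le\nu^23^{2-\nu}(y+z)(|z-y|+1/n).
\]
The expectation of $(y+z)(|z-y|+1/n)$ is at most $Cy/\sqrt n$, so its integral with respect to $dQ$ is $O_p(n^{-1/2})$. The term $uB(1)$, the range $(u_*,3/4]$ and, by \eqref{mean}, the error in $\bar X$ each contribute $O_p(\nu^{-1/4})$. This proves \eqref{num}.

Deleting $X_i$ lowers $N(u)$ by one exactly when $U_i\le u$. So, up to a term that does not depend on $i$,
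\[
V_i=-\frac{(n-1)\nu}{n-\nu}\int_{[U_i,1)}\psi_\nu(N(u))\,dQ(u)-(1-R_\nu)X_i.
\]
Put $G(v)=\nu\int_{[v,3/4]}(1-u)^{\nu-1}dQ(u)$. By \eqref{psi}, the first term is
\[
-G(U_i)\{1+O(n^{-c})\}+O_p(\nu3^{-\nu})+O(e^{-\ell^2/3}).
\]
Moreover,
\begin{align*}
\frac1n\sum_iG(U_i)&=\nu\int_0^{3/4}(1-u)^{\nu-1}\frac{N(u)}n\,dQ(u)=O(b_\nu)\,\nu\sigma_\nu,\\
\frac1n\sum_iG(U_i)^2&=\nu^2\int_0^{3/4}\!\!\int_0^{3/4}\{(1-u)(1-v)\}^{\nu-1}\frac{N(\min(u,v))}n\,dQ(u)\,dQ(v).
\end{align*}
Replacing $N(\min(u,v))/n$ by $\min(u,v)$ changes the last expression by at most $(\nu\sigma_\nu)^2\sqrt{\nu/n}\,n^{o(1)}$. The result is $(\nu\sigma_\nu)^2\Var Z(\log\nu)$, up to a term exponentially small in $\nu$. Finally, $\sup G\le\nu\sigma_\nu\sqrt\nu\,n^{o(1)}$, $\max_iX_i=O_p(n^{1/p})$, and the sample variance of the $X_i$ is $O_p(1)$. With \eqref{mean}, these facts prove \eqref{den}.

Let $T=\log m$. The law of the iterated logarithm gives $\sup_s|\xi(s)|/\sqrt{\log(e+|s|)}<\infty$ almost surely. Hence, uniformly in $t\ge\log2$,
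\begin{equation}\label{lil}
Z(t)=O_p\big(\sqrt{\log(e+t)}\big),\qquad Z(t)-Z_\beta(t)=O_p\big(\varepsilon_t\sqrt{\log(e+t)}\big).
\end{equation}
The derivative of $Z_\beta$ satisfies the first bound too.

For a large fixed $K$, \eqref{den} shows that $S/(\nu\sigma_\nu)$ is bounded away from zero on $K<\nu\le m$, with probability arbitrarily close to one. On this event,
\[
\omega=|\bar V|\max_i|V_i-\bar V|/S^2=O_p(n^{-c}\sqrt{\log T}).
\]
For $|\lambda|\le3|\bar V|/S^2$ we have $2\sum\log(1+\lambda V_i)=2n\lambda\bar V-n\lambda^2S^2\{1+O(\omega)\}$. If $\bar V\ne0$, this concave function is negative at both endpoints, so its maximum lies between them. Thus
\begin{equation}\label{quad}
J_\nu(R_\nu)=\frac{n\bar V^2}{S^2}\{1+O(\omega)\}.
\end{equation}

Put $t_0=\exp\sqrt{\log T}$. By \eqref{num}, \eqref{lil} and \eqref{quad}, the maximum over $K<\nu\le e^{t_0}$ is $O_p(\sqrt{\log T})$. The maximum over $\nu\le K$ is $O_p(1)$ by the result for fixed order. The kernel is non-degenerate because $\nu$ times its projection has slope $\nu-1+R_\nu>0$ at zero income. Both ranges can be discarded, since the threshold in the theorem is $2\log T+O(1)$.

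Under (A3) we have $\varepsilon_t=O(t^{-\gamma})$. Indeed, for $x\le t/4$,
\begin{gather*}
A(e^{x-t})/A(e^{-t})=\exp\{\beta x+O(|x|t^{-\gamma})\},\\
(1-e^{x-t})^{e^t-1}=e^{-e^x}\{1+O(e^{-t/2})\},
\end{gather*}
and for $x>t/4$ both kernels are doubly exponentially small. Since $t_0^{-\gamma}\log T\to0$, it follows that
\[
J_\nu(R_\nu)=Z_\beta(\log\nu)^2/\Var Z_\beta(0)+o_p(1)
\]
uniformly on $e^{t_0}\le\nu\le m$. The points $\log\nu$ have mesh at most $e^{-t_0}$, so the maximum may be taken over all of $[t_0,T]$.

We finish with a classical result (Leadbetter et al., 1983, Chapters 8 and 11). Let a standardized stationary Gaussian process have correlation $r(t)=1-\lambda t^2/2+o(t^2)$ at zero, with $r(t)\log t\to0$ at infinity. If $T\to\infty$ and $T\sqrt\lambda\,e^{-z^2/2}/\pi\to\tau$, then the process stays in $[-z,z]$ during a time $T$ with probability tending to $e^{-\tau}$. As $T-t_0\sim T$, the theorem follows with $\tau=e^{-x/2}$.
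\end{proof}

Theorem \ref{jel} is a limit theorem of the type of Darling and Erd\H os (1956). For $0<q<1$, consider the sets
\[
\Big\{r:J_\nu(r)\le2\log\frac{\log m}{2\pi|\log(1-q)|}\Big\},\qquad\nu=2,\ldots,m.
\]
Under the conditions of the theorem, they cover $R_2,\ldots,R_m$ simultaneously with limiting probability $(1-q)^{2\sqrt{\lambda_\beta}}$. This equals $1-q$ for $\beta=1$ and is at least $1-q$ for $\beta\le1$. A density that is bounded near zero forces $\beta\le1$, so in that case $\beta$ need not be estimated. The critical value grows like $2\log\log m$, while a Bonferroni correction would grow like $2\log m$.

\section{Application to income distributions}
Table 1 lists the consequences of Theorem \ref{main} for some standard models. The value of $\beta$ is read from the quantile function near zero. For the log normal distribution, $d\log A/d\log u=O(|\log u|^{-1/2})$. For the other entries, $d\log A/d\log u-\beta$ is bounded by a positive power of $u$. So all entries satisfy (A3), and Theorem \ref{jel} applies to those with a finite moment of order greater than two.

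\begin{table}[h]
\centering
\caption{The limit of $-\log P(\mathcal U_n(1))/\log n$}
\begin{tabular}{|l|c|c|}
\hline
Distribution & $\beta$ & Exponent\\ \hline
Exponential & $1$ & $3/16$\\ \hline
Lomax, tail exponent $\alpha\in(1,2)$ & $1$ & $\frac38(1-1/\alpha)$\\ \hline
Log normal & $0$ & $\theta(0)\le3/16$\\ \hline
Gamma or Weibull, shape $b$ & $1/b$ & $\theta(1/b)$\\ \hline
$1-F(x)=(1+x^b)^{-d}$, $bd>1$ & $1/b$ & $\theta(1/b)\min\{1,2-2/(bd)\}$\\ \hline
\end{tabular}
\end{table}

In the last two rows the exponent is at most $3/16$ whenever $b\ge1$. The Pareto distribution with finite mean has $x_0>0$ and $\beta=1$. By Theorem \ref{floor}, two samples from the same Pareto population are ranked unanimously with a probability that stays away from zero, however large the samples are.

\section{Conclusion}
For populations with a regularly varying lower tail starting at zero, the errors in the estimated expected minima that define the S-Gini indices behave like a stationary Gaussian process in $\log\nu$. A sample of size $n$ sees this process only for a time of order $\log n$. This explains why unanimous rankings arise by chance with a probability that decays as slowly as $n^{-3/16}$, and why simultaneous JEL inference needs only a critical value of order $\log\log n$. An upper tail with Pareto exponent below two shortens the effective time further, since the error in the mean then decides the ranking at the low orders.

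Our results on unanimity concern independent samples of equal size and integer orders. Theorem \ref{main} identifies the exponent, and does not give numerical probabilities at a given sample size. The limit in Theorem \ref{jel} may be approached slowly. We do not know the value of $\theta(\beta)$ for any $\beta\ne1$.

\end{document}
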